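\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\hgap}{\widehat{\mathrm{gap}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde{O}}

\title{Joint Online Learning and Decision-making at the Minimax Rate\\ without a Slater Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online revenue maximization with lower and upper bounds on $K$ total costs. Contexts are i.i.d.\ from an unknown distribution, the action set is arbitrary, and the revenue and the costs are affine in an unknown $d$-dimensional parameter. We give an algorithm that solves one linear optimization problem per period. Whenever the constraints can be met in expectation, its regret and constraint violations are $\tO(d\sqrt T)$, up to lower-order terms. It needs no Slater condition and no bound on the dual variables, and the lower and upper bounds may coincide. Moreover, the revenue and each cost simultaneously attain the optimal rate for their own noise level. In particular, when costs are observed exactly, the leading term of the violation is $\tO(\sqrt T)$ with no dimension factor. We also show that, without a Slater condition, regret and violation cannot both be bounded in terms of the error of a generic learning process.
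\end{abstract}

\section{Introduction}

An agent makes $T$ decisions, each after seeing a random context. Every decision earns revenue and incurs several costs, and each total cost must end up inside a prescribed window. Revenue and costs depend on an unknown parameter. \citet{lobos} proposed to divide this task between a learning process, which supplies estimates, and dual mirror descent, which prices the costs and maximizes the estimated Lagrangian. Each period then requires only the optimization problem that one would solve if the parameter were known. Their work leaves three questions: \textit{(i)} which learning process makes the scheme succeed when the decisions determine the data, \textit{(ii)} whether the assumption of bounded dual iterates can be dropped, and \textit{(iii)} whether the simplicity of the scheme has a statistical price.

These questions matter in online advertising and revenue management. There the actions are often assignments or slates, which can be optimized over but not enumerated. Spending windows are narrow and delivery targets can be barely attainable, so a Slater margin may be tiny or zero. We answer all three questions for models that are affine in the parameter.

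\subsection{Contributions}
\begin{enumerate}
\item We give an algorithm with one linear optimization per period whose regret and two-sided violations are $\tO(\sqrt{mdT})$ up to lower-order terms, where $m=\min\{d,2\log(2|\calZ|)\}$ and $\calZ$ is the action set (Theorem~\ref{thm:main}). The only assumption on the constraints is feasibility in expectation. To our knowledge, no earlier algorithm for constrained linear contextual bandits attains $\tO(d\sqrt T)$ with polynomially many linear optimizations, even under a Slater condition.
\item The objectives do not compete for accuracy. An outcome with noise level $\nu$ misses its target by $\tO((1+\nu\sqrt{md})\sqrt T)$ to leading order, whatever the noise in the other outcomes (Corollary~\ref{cor:noise}). Both terms are necessary (Proposition~\ref{pro:lower}).
\item The learning process sees only regression data and $O(\log T)$ restart signals. It is never told the constraints, the prices or the available actions. Besides an estimate it announces a random linear perturbation. A point estimate of unknown accuracy would not support a guarantee in terms of its error (Proposition~\ref{pro:point}).
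\end{enumerate}
We do not treat nonlinear models, and we have not optimized constants or logarithms.

\subsection{Related Work}

With a known parameter, dual mirror descent has $O(\sqrt T)$ regret under upper bounds on cost \citep{balseiro}. \citet{lobos} add lower bounds and learning, and assume bounded dual iterates. Their bounds contain a learning term for which no rate is proved.

The closest statistical result is that of \citet{ad16} on linear contextual bandits with knapsacks. They obtain regret $\tO((1+\OPT/B)d\sqrt T)$ with upper bounds only, a null action, and budgets $B>dT^{3/4}$. Their algorithm maximizes an upper confidence bound, which is NP-hard already over polytopes \citep{dani}. For finitely many actions, \citet{chzhen} handle smaller budgets, and \citet{slivkins} handle packing and covering constraints at rate $\sqrt T$ under a Slater condition and $T^{3/4}$ in general. See also \citet{guoliu} and \citet{sarkar}. Guarantees without a Slater condition are known for finite-armed bandits \citep{ad14}, for stochastic contextual bandits \citep{opalp} and for online convex optimization \citep{yu}. Our contribution is to obtain such a guarantee at the optimal rate, over arbitrary action sets, with one linear optimization per period.

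Thompson sampling has this computational cost, but its general frequentist bound is $\tO(d^{3/2}\sqrt T)$ \citep{ag13}. Its constrained variants have the same dependence on $d$ \citep{gangrade}. Without constraints, the extra $\sqrt d$ was removed for smooth and strongly convex action sets by \citet{abeille}, and for arbitrary compact action sets in \citet{stags}. The latter is the closest work on the computational side. We do not claim the unconstrained case as a contribution.

Several of our tools are borrowed. Keeping a design independent of its own noise goes back to \citet{auer02}. An induction over epochs in which errors are bounded by a fraction of the suboptimality gap appears in \citet{falcon}. \citet{katz} and \citet{wagenmaker} design experiments by Gaussian widths, which linear optimization can evaluate. We also use Exp3 \citep{exp3}, the second-order analysis of multiplicative weights \citep{prod}, and the inexact secant method for level-set problems \citep{aravkin}. The main new step is Proposition~\ref{pro:cover}. It shows that perturbed Lagrangian decisions explore every outcome of every nearly optimal policy of the \emph{constrained} problem, although the algorithm never solves that problem.

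\subsection{Notation}
We write $[K]=\{1,\dots,K\}$ and $\|x\|_V=(x^\top Vx)^{1/2}$. Logarithms are natural. The notation $\tO$ hides absolute constants and powers of the logarithm $L$ defined in \eqref{eq:par}. All maps, including selections of optimal and nearly optimal solutions, are assumed measurable.

\section{Preliminaries and Algorithm}

In period $t$ the agent sees a context $w^t$, drawn i.i.d.\ from an unknown distribution $\calP$, and chooses $z^t\in\calZ$. We collect the revenue $f$ and the costs $c_1,\dots,c_K$ in an outcome vector $o=(o_0,\dots,o_K)=(f,c)$.

\begin{assumption}[Affine model]\label{ass:model}
There are known functions $a_k,\phi_k$ and a known $S\ge1$ such that
\[
o_k(z;\theta,w)=a_k(z,w)+\phi_k(z,w)^\top\theta,\qquad \|\phi_k(z,w)\|_2\le S .
\]
The unknown parameter $\theta^*\in\R^d$ has $\|\theta^*\|_2\le1$. The agent observes the realized outcome $y^t\in[-S,S]^{K+1}$. Given the past, its law depends only on $(z^t,w^t)$ and has mean $o(z^t;\theta^*,w^t)$. Under this law each coordinate lies in an interval of length $2$.
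\end{assumption}

The usual normalization is $S=1$. Larger values of $S$ will let us treat outcomes with little noise.

\begin{assumption}[Oracle]\label{ass:oracle}
Given $w$, an index $k$ and vectors $\rho\in\R^{K+1}$ and $\theta,\xi\in\R^d$, we can compute a maximizer over $z\in\calZ$ of $\rho^\top o(z;\theta,w)+\xi^\top\phi_k(z,w)$.
\end{assumption}

This is a linear optimization problem in the offsets and features of the action. The set $\calZ$ need not be finite or convex.

The agent wants to maximize $\sum_t y_0^t$ subject to $T\ell_k\le\sum_t y_k^t\le Tb_k$ for all $k\in[K]$. We take $-S\le\ell_k\le b_k\le S$, and $\ell_k=-S$ encodes a missing lower bound. A \emph{policy} $\pi$ maps contexts to distributions over $\calZ$. Let $\E_\pi$ denote expectation over $w\sim\calP$ and $z\sim\pi(w)$, and put $o(\pi)=\E_\pi o(z;\theta^*,w)$. Our benchmark is $Tu^*$, where
\[
u^*:=\sup\{o_0(\pi):\ \ell_k\le o_k(\pi)\le b_k\ \text{ for all }k\in[K]\}.
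\]

\begin{assumption}[Feasibility]\label{ass:feas}
Some policy $\pi$ satisfies $\ell_k\le o_k(\pi)\le b_k$ for all $k\in[K]$.
\end{assumption}

The benchmark of \citet{lobos} is $\OPT(\calP)=\max_{\gamma\in[0,1]}\OPT(\calP,\gamma)$. Here $\OPT(\calP,\gamma)$ is the expected value of the hindsight problem in which the outcome of $z$ in period $t$ is $(1-\gamma)o(z;\theta^*,w^t)+\gamma\E_w o(z;\theta^*,w)$. Ours is at least as demanding.

\begin{proposition}\label{pro:bench}
If $\OPT(\calP)>-\infty$, then Assumption~\ref{ass:feas} holds and $\OPT(\calP)\le Tu^*$.
\end{proposition}

Fix a failure probability $\delta\in(0,1)$. The algorithm uses the constants
\begin{equation}\label{eq:par}
\begin{gathered}
L=\max\Big\{10,\ \log\frac{9(K+1)S^2T^2}{\delta}\Big\},\qquad m=\min\{d,\ 2\log(2|\calZ|)\},\\
\sigma=60\sqrt L,\qquad \omega=\sqrt m+\sqrt{2L},\qquad A_1(n)=16\sigma\omega\big(\sqrt{ndL}+S(d+K+1)L\big),\\
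A(n)=A_1(n)+250LS\sqrt n,\qquad \Gamma=15\sum_{j\ge0:\,2^j\le T}A(2^j).
\end{gathered}
\end{equation}

\subsection{Learning Dynamics}

The learning process works in epochs of doubling length. Within an epoch its estimate $\hat\theta$ is frozen. In each period it selects one outcome $k$ and a Gaussian vector $\xi$, and the decision maker adds $\xi^\top\phi_k(z,w)$ to its objective. The selection rule favors outcomes whose perturbation has produced poorly explored features. This keeps $K$ out of the leading term of our bounds.

\begin{algorithm}[h]
\caption{Learning Process}\label{alg:learn}
\begin{algorithmic}
\STATE Set $\hat\theta\gets0$.
\FOR{epoch lengths $n=1,2,4,\dots$}
\STATE Set $V\gets I_d$, and let $q$ be uniform on $\{0,\dots,K\}$.
\FOR{each of the next $n$ periods $t$}
\STATE 1. Set $p_k\gets\frac12q_k+\frac1{2(K+1)}$ for all $k$. Independently draw $k\sim p$ and $\xi\sim\calN(0,\sigma^2V^{-1})$. Announce $(\hat\theta,k,\xi)$.
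\STATE 2. Receive the features $x_t=\phi_k(z^t,w^t)$ and the response $Y_t=y_k^t-a_k(z^t,w^t)$.
\STATE 3. Multiply $q_k$ by $\exp\big(\|x_t\|_{V^{-1}}/(2(K+1)Sp_k)\big)$ and renormalize $q$. Set $V\gets V+x_tx_t^\top$.
\ENDFOR
\STATE Set $\hat\theta\gets V^{-1}\sum_t x_tY_t$, summing over this epoch only.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Level Problem and Dual Mirror Descent Algorithm}

Without a Slater condition, optimal prices may be huge or may not exist. We therefore treat the revenue as one more constraint, with a target level $U$. For $y\in\R^{K+1}$ define the \emph{deficits}
\[
g_0(y;U)=U-y_0,\qquad g_k(y;U)=y_k-b_k,\qquad g_{-k}(y;U)=\ell_k-y_k\qquad(k\in[K]),
\]
and let $v(U):=\inf_\pi\max_j g_j(o(\pi);U)$, where $j$ ranges over $\{-K,\dots,K\}$. The dual variables of this problem lie in a simplex.

\begin{proposition}\label{pro:v}
The function $v$ is convex, $v(u^*)\le0$ and $v(2S)\le3S$.
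\end{proposition}

Algorithm~\ref{alg:main} runs in stages. A stage pursues one level until a realized deficit becomes large. Its length then reveals $v(U)$ up to a constant factor, and a secant step lowers the level.

\begin{algorithm}[h]
\caption{Online Learning and Decision-making via Perturbed Dual Mirror Descent}\label{alg:main}
\begin{algorithmic}
\STATE Set $U_0\gets2S$, $U_1\gets S$ and $T_0\gets4\Gamma/S$.
\FOR{stages $i=1,2,\dots$, until $T$ periods have elapsed}
\STATE Start a fresh copy of Algorithm~\ref{alg:learn}. In each period $t$ of the stage:
\STATE 1. If an epoch of length $n$ begins, let $\mu$ be uniform on $\{-K,\dots,K\}$ and set $\eta\gets1/(80S\sqrt n)$.
\STATE 2. Receive $(\hat\theta,k,\xi)$ and then $w^t$.
\STATE 3. Choose $z^t\in\arg\min_{z\in\calZ}\ \sum_j\mu_j\,g_j\big(o(z;\hat\theta,w^t);U_i\big)-\xi^\top\phi_k(z,w^t)$.
\STATE 4. Observe $y^t$ and pass $(x_t,Y_t)$ to the learning process.
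\STATE 5. Multiply each $\mu_j$ by $1+\eta\,g_j\big(o(z^t;\hat\theta,w^t);U_i\big)$ and renormalize $\mu$.
\STATE 6. If $\max_j\sum_s g_j(y^s;U_i)\ge10\Gamma$, summing over the current stage, end the stage. Let $T_i$ be its length and set
\[
U_{i+1}\gets U_i-(U_{i-1}-U_i)\,\frac{3T_{i-1}}{4T_i-3T_{i-1}}.
\]
If the denominator is not positive or the result is below $-S$, set $U_{i+1}\gets U_i$ instead.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Step 5 is the multiplicative-weights form of entropic mirror descent. After division by $\mu_0$, Step 3 maximizes
\begin{equation}\label{eq:lag}
f(z;\hat\theta,w^t)-\lambda^\top c(z;\hat\theta,w^t)+\xi^\top\phi_k(z,w^t)/\mu_0,\qquad \lambda_j=(\mu_j-\mu_{-j})/\mu_0\quad(j\in[K]).
\end{equation}
So the prices may grow without bound, and the perturbation grows with them. Apart from the oracle call, a period takes $O(d^2+Kd)$ arithmetic operations if a Cholesky factor of $V$ is maintained.

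\section{Regret Bound and Related Results}

\subsection{Regret Bound}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:model}--\ref{ass:feas} hold, and let
\[
\Lambda:=14L\Gamma=\tO\big(\sqrt{mdT}+S\sqrt T+S\sqrt m\,(d+K)\big).
\]
With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies, for all $t\le T$ and $k\in[K]$,
\[
\sum_{s=1}^t y_0^s\ge tu^*-\Lambda
\qquad\text{and}\qquad
t\ell_k-\Lambda\le\sum_{s=1}^t y_k^s\le tb_k+\Lambda .
\]
\end{theorem}

The bound does not depend on $\calP$, $\ell$ or $b$. For $S=1$, $d\le T$ and $K\le\sqrt{dT}$ it is $\tO(d\sqrt T)$ for every action set, and $\tO(\sqrt{dT\log(2|\calZ|)})$ for a finite one. Rescaling the outcomes gives each of them its own rate.

\begin{corollary}\label{cor:noise}
Suppose that the assumptions hold with $S=1$ and that, given $(z^t,w^t)$, each $y_k^t$ lies in an interval of length $2\nu_k$ for a known $\nu_k\in[0,1]$. Run Algorithm~\ref{alg:main} after dividing outcome $k$ and its bounds by $\max\{\nu_k,(md)^{-1/2}\}$. Then the conclusion of Theorem~\ref{thm:main} holds with $\Lambda$ replaced, for each outcome $k\in\{0,\dots,K\}$, by
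\[
\Lambda_k=\tO\Big(\big(1+\nu_k\sqrt{md}\big)\big(\sqrt T+\sqrt m\,(d+K)\big)\Big).
\]
\end{corollary}

\subsection{Proof Sketch and Cost Feasibility}

Fix a level and let $\gap(\pi)$ be the suboptimality of $\pi$ in the level problem. We show by induction that, in an epoch of length $n$, every outcome of every policy is estimated to within $\gap(\pi)/4+4A(n)/n$.

The induction has three steps. First, the dual update makes both the average policy and the average multiplier nearly optimal for the estimated problem. Second, near-optimality of the multipliers lets us bound the Gaussian width of all nearly optimal policies by the perturbation terms of the actions actually played. The elliptical potential lemma bounds those terms. Third, Step 5 uses \emph{estimated} outcomes, so no decision within an epoch depends on that epoch's noise. The next estimation error is therefore controlled by the same Gaussian width, and $\sigma$ need not grow with $d$. Finally, convexity of $v$ keeps every level at least $u^*$ and limits the number of stages to $O(\log T)$.

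Theorem~\ref{thm:main} holds at all times, so the upper bounds can be enforced exactly by the stopping rule of \citet{lobos}.

\begin{corollary}\label{cor:hard}
In the setting of Corollary~\ref{cor:noise}, let $K\ge1$ and $b_k>0$ for all $k$. Halt before any period in which some remaining budget is below $1$, and let $H=\max_{k\in[K]}(\Lambda_k+1)/b_k$. Then no upper bound is ever exceeded. With probability at least $1-\delta$, the revenue is at least $Tu^*-\Lambda_0-H$ and each total cost is at least $T\ell_k-\Lambda_k-H$.
\end{corollary}

In \citet{lobos} costs are observed exactly, so $\nu_1=\dots=\nu_K=0$. For fixed $b$ and $T\ge m(d+K)^2$, the regret is then $\tO(d\sqrt T)$ and the lower bounds are missed by $\tO(\sqrt T)$. Up to logarithms, the latter is their rate for a \emph{known} parameter under a Slater condition.

\subsection{Lower Bounds}

\begin{proposition}\label{pro:lower}
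Let $m_0$ divide $d$, let $T\ge d^2$ and $\nu\in(0,1]$, and fix $k\in\{0,\dots,K\}$. Define the shortfall of outcome $k$ as $Tu^*-\sum_ty_0^t$ if $k=0$, and as $T\ell_k-\sum_ty_k^t$ otherwise. For every algorithm there are instances satisfying our assumptions with $S=1$ on which, respectively:
\begin{enumerate}
\item $|\calZ|=2^{m_0}$, $\nu_k=\nu$, and the expected shortfall is at least $\nu\sqrt{m_0dT}/8$;
\item $\nu_k=0$, and the expected positive part of the shortfall is at least $\sqrt{T/8}$.
\end{enumerate}
\end{proposition}

In part 1 we have $m\le3m_0$, so the leading term of Corollary~\ref{cor:noise} is optimal up to logarithms for each outcome.

One might hope instead for a bound of the form $O(\sqrt T+E)$ for \emph{every} learning process, where $E=\sum_t\sup_{z,w}\|o(z;\theta^t,w)-o(z;\theta^*,w)\|_\infty$ is the cumulative error of its estimates $\theta^t$. Without a Slater condition this is impossible.

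\begin{proposition}\label{pro:point}
Let $0<W\le T/8$. There is an affine model with $d=T$, one cost and exactly observed outcomes in $[0,1]$, in which every decision-making algorithm fails on some feasible instance in one of two ways. Either $E=0$ and the lower bound is missed by more than $W$ in expectation, or $E=4W$ and the expected regret is at least $T/2$.
\end{proposition}

\section{Examples}

\subsection{Assignment with spending windows}
Let $z$ be a matching of a batch of impressions to $K$ clients. Suppose that the revenue and each client's spending are sums, over matched pairs, of terms affine in $\theta$. Then Step 3 is one maximum-weight matching, and Theorem~\ref{thm:main} applies even when each client asks for an exact spending target. If the costs are known, then $\phi_k=0$ for $k\ge1$. In that case \eqref{eq:lag} is exactly the primal step of \citet{lobos} at a perturbed parameter.

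\subsection{Linear contextual bandits with knapsacks}
In the model of \citet{ad16}, all outcomes share one feature map $\phi$ and outcome $k$ has its own parameter $\theta_k^*\in\R^d$. Let the learning process fit one ridge regression per outcome, all with the same matrix $V$. Again \eqref{eq:lag} is an ordinary Lagrangian, with the revenue parameter shifted by $\xi/\mu_0$.

\begin{corollary}\label{cor:ad}
In this model, with $\|\theta_k^*\|_2\le1$ for all $k$, Theorem~\ref{thm:main} holds with the same $\Lambda$. Suppose also that outcomes lie in $[0,1]$, that there are no lower bounds, that some action has zero outcomes, and that $B:=\min_kTb_k>\Lambda+1$. Run the algorithm with the bounds $b_k-(\Lambda+1)/T$. With probability at least $1-\delta$, every remaining budget stays at least $1$ and the revenue is at least $Tu^*-(1+Tu^*/B)(\Lambda+1)$.
\end{corollary}

\section{Proofs}

\subsection{Proof of Proposition~\ref{pro:bench}}
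Take $\gamma$ with $\OPT(\calP,\gamma)>-\infty$. The hindsight problem is then almost surely feasible. Let $(z^1,\dots,z^T)$ be an $\varepsilon$-optimal solution, viewed as a function of the contexts. Define a policy $\pi$ as follows. Given $w$, draw $t$ uniformly from $[T]$. With probability $1-\gamma$ draw $z$ from the law of $z^t$ given $w^t=w$, and otherwise from the unconditional law of $z^t$. Then $To(\pi)$ is the expected total outcome of the hindsight solution. Hence $\pi$ is feasible and $To_0(\pi)\ge\OPT(\calP,\gamma)-\varepsilon$. Let $\varepsilon\to0$. \qed

\subsection{Proof of Proposition~\ref{pro:v}}
The set of vectors $o(\pi)$ is convex and $\max_jg_j(y;U)$ is jointly convex in $(y,U)$, so $v$ is convex. A feasible policy with $o_0(\pi)\ge u^*-\varepsilon$ shows $v(u^*)\le\varepsilon$ for every $\varepsilon>0$. At $U=2S$ every deficit of a vector in $[-S,S]^{K+1}$ is at most $3S$. \qed

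\subsection{Intermediate Results}

We use the following standard facts. Below, $\E_t$ denotes expectation given the history before period $t$.
\begin{itemize}
\item[(F1)] A nonnegative supermartingale that starts at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$ (Ville's inequality).
\item[(F2)] For adapted $X_t\in[0,1]$, with probability at least $1-e^{-L}$ we have $\sum_t\E_tX_t\le2\sum_tX_t+2L$. This follows from (F1), since $e^{-x}\le1-x/2$ on $[0,1]$.
\item[(F3)] Let $F$ be $1$-Lipschitz in the Euclidean norm. Then $\Pr(F(X)>\E F(X)+u)\le e^{-u^2/2}$ for $u>0$ if $X$ is standard Gaussian. The same holds if $F$ is convex and $X$ has independent coordinates in $[0,1]$ \citep[Theorems 5.6 and 6.10]{blm}.
\item[(F4)] If $V_t=I_d+\sum_{s<t}x_sx_s^\top$ and $\|x_s\|_2\le S$, then $\sum_{t\le n}\min\{1,\|x_t\|_{V_t^{-1}}^2\}\le2d\log(1+nS^2/d)$ \citep[Lemma 11]{oful}.
\item[(F5)] The expectation of a convex function under $\calN(0,\Sigma)$ is nondecreasing in $\Sigma$ in the semidefinite order, by Jensen's inequality.
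\end{itemize}

Throughout this subsection, fix a level $U\in[-S,S]$ and run one stage with Step 6 disabled, drawing extra contexts if needed. We drop $U$ from the notation and write
\[
Q(\pi)=\max_jg_j(o(\pi)),\qquad v=\inf_\pi Q(\pi),\qquad \gap(\pi)=Q(\pi)-v .
\]

Fix an epoch of length $n\le T$, condition on the history before it, and number its periods $1,\dots,n$. Let $\hat g_j(z,w)=g_j(o(z;\hat\theta,w))$ and $\hat g_j(\pi)=\E_\pi\hat g_j(z,w)$. Define $\hat Q$, $\hat v$ and $\hgap$ from these estimated deficits in the same way. Put
\[
\zeta=\hat\theta-\theta^*,\qquad \err(\pi)=\max_k\E_\pi|\zeta^\top\phi_k(z,w)|,\qquad \Delta_n=4A(n)/n .
\]
Call the epoch \emph{accurate} if
\begin{equation}\label{eq:acc}
\err(\pi)\le\tfrac14\gap(\pi)+\Delta_n\qquad\text{for every policy }\pi .
\end{equation}
The first epoch is accurate, because there $\err\le S\le\Delta_1$. We always have $|\hat Q-Q|\le\err$. In an accurate epoch this gives $v+\frac34\gap-\Delta_n\le\hat Q\le v+\frac54\gap+\Delta_n$. Hence $|\hat v-v|\le\Delta_n$ and
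\begin{equation}\label{eq:gaps}
\tfrac34\gap(\pi)-2\Delta_n\le\hgap(\pi)\le\tfrac54\gap(\pi)+2\Delta_n .
\end{equation}

If an epoch has design matrix $X$, with rows $x_t^\top$, and noise $\epsilon_t=Y_t-x_t^\top\theta^*$, then the estimate it produces has error
\begin{equation}\label{eq:ridge}
V^{-1}X^\top\epsilon-V^{-1}\theta^*,\qquad V=I_d+X^\top X .
\end{equation}
The operator norm of $V^{-1}X^\top$ is at most $1/2$, and $|\epsilon_t|\le2$. Applying this to the preceding epoch shows that, surely, $\|\zeta\|_2\le1+\sqrt n\le2\sqrt n$. The true deficits are at most $2S$ in absolute value, so
\begin{equation}\label{eq:range}
|\hat g_j|\le4S\sqrt n,\qquad \hat g_j^2\le8S^2+4S\sqrt n\,|\zeta^\top\phi_{|j|}| .
\end{equation}
In particular $\eta|\hat g_j|\le1/20$, and Step 5 is well defined.

Let $\mu^t,V_t,p_t,q_t$ be the values at the start of period $t$, and let $k_t,\xi_t$ be that period's draws. Put $\calL_t(z,w)=\sum_j\mu_j^t\hat g_j(z,w)$, and let $z_t(k,\xi,w)$ be the action that Step 3 would choose given $(k,\xi,w)$. With $\xi\sim\calN(0,\sigma^2V_t^{-1})$ and $w\sim\calP$ independent, define
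\[
B_{t,k}=\E_{\xi,w}\big|\xi^\top\phi_k(z_t(k,\xi,w),w)\big|,\qquad
\bar B_t=\sum_kp_{t,k}B_{t,k},\qquad
M_t=\hat v-\E_w\min_z\calL_t(z,w).
\]
Here $M_t$ is the suboptimality of $\mu^t$ in the dual of the estimated problem. It is nonnegative because $\E_\pi\calL_t\le\hat Q(\pi)$ for every $\pi$. Finally, let $\pi_t$ be the policy given by the law of $z^t$ conditional on the history before period $t$ and on $w^t$. Let $\bar\pi_t=\frac1t\sum_{s\le t}\pi_s$.

The first result bounds the perturbation terms of all outcomes, including those that are rarely selected.

\begin{proposition}\label{pro:pert}
With probability at least $1-(K+2)e^{-L}$, we have $\sum_{t\le n}\bar B_t\le A_1(n)$ and $\sum_{t\le n}B_{t,k}\le A_1(n)$ for every $k$.
\end{proposition}
\begin{proof}
Let $r_t=\|x_t\|_{V_t^{-1}}\le S$ and $\beta_{t,k}=\E_{\xi,w}\|\phi_k(z_t(k,\xi,w),w)\|_{V_t^{-1}}$. By (F4), at most $2dL$ periods have $r_t>1$. Applying Cauchy--Schwarz to the other periods gives
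\begin{equation}\label{eq:ell}
\sum_tr_t\le\sqrt{2ndL}+2SdL .
\end{equation}

Put $X_{t,k}=r_t\mathbf 1\{k_t=k\}/(2(K+1)Sp_{t,k})$. Then $X_{t,k}\in[0,1]$ and $\E_tX_{t,k}=\beta_{t,k}/(2(K+1)S)$. Using $e^x\le1+2x$ on $[0,1]$ and $q_{t,k}\le2p_{t,k}$, the update of $q$ gives
\[
\sum_tX_{t,k}\le\log(K+1)+\sum_t\log\sum_{k'}q_{t,k'}e^{X_{t,k'}}\le L+\frac{2\sum_tr_t}{(K+1)S}.
\]
By (F2), outside an event of probability $(K+1)e^{-L}$,
\begin{equation}\label{eq:beta}
\sum_t\beta_{t,k}\le8\sum_tr_t+8(K+1)SL\qquad\text{for all }k .
\end{equation}
By (F2) applied to $r_t/S$, the same bound holds for $\sum_t\sum_kp_{t,k}\beta_{t,k}=\sum_t\E_tr_t$ outside a further event of probability $e^{-L}$.

Now fix $t,k,w$ and write $\xi=\sigma V_t^{-1/2}G$ with $G$ standard Gaussian. Let $F(G)=\sup_z|G^\top u_z|$, where $u_z$ is the unit vector along $V_t^{-1/2}\phi_k(z,w)$, or zero if that vector vanishes. The function $F$ is $1$-Lipschitz. It is at most $\|G\|_2$, and it is a maximum of $2|\calZ|$ centered Gaussians of variance at most one, so $\E F\le\sqrt m$. By (F3),
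\[
\E(F-\omega)_+\le\int_{\sqrt{2L}}^\infty e^{-u^2/2}\,du\le e^{-L}.
\]
For every $z$ we have $|\xi^\top\phi_k(z,w)|\le\sigma\omega\|\phi_k(z,w)\|_{V_t^{-1}}+\sigma S(F-\omega)_+$. Hence $B_{t,k}\le\sigma\omega\beta_{t,k}+\sigma Se^{-L}$. Sum over $t$ and use \eqref{eq:ell}, \eqref{eq:beta} and $ne^{-L}\le1$.
\end{proof}

\begin{proposition}\label{pro:dual}
Suppose that the epoch is accurate. On the event of Proposition~\ref{pro:pert}, and outside a further event of probability $(2K+2)e^{-L}$,
\[
\sum_{t\le n}M_t\le2A(n)\qquad\text{and}\qquad t\,\gap(\bar\pi_t)\le14A(n)\quad\text{for all }t\le n .
\]
\end{proposition}
\begin{proof}
Let $\hat g_j^s=\hat g_j(z^s,w^s)$, so that $\E_s\hat g_j^s=\hat g_j(\pi_s)$. Let $P_j^t=\prod_{s\le t}(1+\eta\hat g_j^s)$. The sum $\sum_jP_j^t$ is multiplied by $1+\eta\calL_t(z^t,w^t)$ in period $t$. Also $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$. Therefore the processes
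\[
\frac{\sum_jP_j^t}{2K+1}\exp\Big(-\eta\sum_{s\le t}\E_s\calL_s(z^s,w^s)\Big)
\quad\text{and}\quad
\frac1{P_j^t}\exp\Big(\sum_{s\le t}\big[\eta\hat g_j(\pi_s)-2\eta^2\E_s(\hat g_j^s)^2\big]\Big)
\]
are nonnegative supermartingales starting at $1$. Apply (F1) to all $2K+2$ of them and use $\log(2K+1)\le L$. For all $j$ and $t\le n$,
\begin{equation}\label{eq:prod}
t\,\hat g_j(\bar\pi_t)\le\sum_{s\le t}\E_s\calL_s(z^s,w^s)+\frac{3L}{\eta}+2\eta\sum_{s\le t}\E_s(\hat g_j^s)^2 .
\end{equation}

Let $z^\circ$ minimize $\calL_s(\cdot,w^s)$. It does not depend on $\xi_s$. By Step 3,
\[
\calL_s(z^s,w^s)\le\calL_s(z^\circ,w^s)-\xi_s^\top\phi_{k_s}(z^\circ,w^s)+\xi_s^\top\phi_{k_s}(z^s,w^s).
\]
The middle term has mean zero, so $\E_s\calL_s(z^s,w^s)\le\hat v-M_s+\bar B_s$. Next, $3L/\eta=240LS\sqrt n$. By \eqref{eq:range}, the last term of \eqref{eq:prod} is at most $S\sqrt n/5+t\,\err(\bar\pi_t)/10$. Maximizing over $j$ and using Proposition~\ref{pro:pert},
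\[
t\,\hgap(\bar\pi_t)+\sum_{s\le t}M_s\le A(n)+\frac t{10}\err(\bar\pi_t).
\]
By \eqref{eq:acc} and \eqref{eq:gaps}, $\err\le\frac13\hgap+\frac53\Delta_n$. Since $t\Delta_n\le4A(n)$,
\[
\tfrac{29}{30}\,t\,\hgap(\bar\pi_t)+\sum_{s\le t}M_s\le\tfrac53A(n).
\]
Both terms on the left are nonnegative, so $\sum_sM_s\le2A(n)$ and $t\,\hgap(\bar\pi_t)\le2A(n)$. Then \eqref{eq:gaps} gives $t\,\gap(\bar\pi_t)\le\frac43(2+8)A(n)\le14A(n)$.
\end{proof}

For each outcome $k$, define a seminorm on $\R^d$ by
\[
N_k(u)=\sup_\pi\frac{\E_\pi|u^\top\phi_k(z,w)|}{\hgap(\pi)+\Delta_n}.
\]
It is determined by the history before the epoch.

\begin{proposition}\label{pro:cover}
If the conclusions of Propositions~\ref{pro:pert} and \ref{pro:dual} hold, then $\E_\xi N_k(\xi)\le2$ for every $k$, where $\xi\sim\calN(0,\sigma^2V_{n+1}^{-1})$.
\end{proposition}
\begin{proof}
Fix $t$, $k$ and any $\xi\in\R^d$, and let $z^\pm=z_t(k,\pm\xi,w)$. By the optimality of $z^\pm$ in Step 3, for all $z$ and $w$,
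\begin{align*}
|\xi^\top\phi_k(z,w)|-\calL_t(z,w)
&\le\max_\pm\big[\pm\xi^\top\phi_k(z^\pm,w)-\calL_t(z^\pm,w)\big]\\
&\le|\xi^\top\phi_k(z^+,w)|+|\xi^\top\phi_k(z^-,w)|-\min_{z'}\calL_t(z',w).
\end{align*}
Take $\E_\pi$ and use $\E_\pi\calL_t\le\hat v+\hgap(\pi)$. For every policy $\pi$,
\[
\E_\pi|\xi^\top\phi_k(z,w)|\le\hgap(\pi)+R(\xi),\qquad
R(\xi):=M_t+\E_w|\xi^\top\phi_k(z^+,w)|+\E_w|\xi^\top\phi_k(z^-,w)| .
\]
As $R(\xi)\ge0$, it follows that $N_k(\xi)\le1+R(\xi)/\Delta_n$. Under $\calN(0,\sigma^2V_t^{-1})$, symmetry gives $\E_\xi R(\xi)=M_t+2B_{t,k}$. Since $V_{n+1}^{-1}\preceq V_t^{-1}$, (F5) shows that the expectation in the statement is at most $1+(M_t+2B_{t,k})/\Delta_n$ for every $t$. Averaging over $t$ bounds it by $1+4A(n)/(n\Delta_n)=2$.
\end{proof}

\begin{proposition}\label{pro:next}
Suppose that the epoch is accurate. With probability at least $1-5(K+1)e^{-L}$, the conclusion of Proposition~\ref{pro:dual} holds and the next epoch is accurate.
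\end{proposition}
\begin{proof}
Condition also on $(k_t,\xi_t,w^t,z^t)_{t\le n}$. The recursion that generates these variables never reads $y^1,\dots,y^n$. Hence $\epsilon_1,\dots,\epsilon_n$ are conditionally independent and centered, and each lies in an interval of length $2$. The matrices $X$ and $V=V_{n+1}$ are now fixed. Suppose that the conclusion of Proposition~\ref{pro:cover} holds, which is determined by the conditioning. Fix $k$ and put $\kappa=\sqrt{2\pi}/\sigma$.

\emph{Lipschitz constant.} Let $\|u\|_V=1$ and $\xi\sim\calN(0,\sigma^2V^{-1})$. Then $u^\top V\xi\sim\calN(0,\sigma^2)$ and $\E[\xi\mid u^\top V\xi]=(u^\top V\xi)u$. Jensen's inequality gives $2\ge\sigma\sqrt{2/\pi}\,N_k(u)$. Thus $N_k(u)\le\kappa\|u\|_V$ for all $u$. Consequently $N_k(V^{-1}\theta^*)\le\kappa$. Since $XV^{-1}X^\top\preceq I_n$, the convex function $F(\epsilon)=N_k(V^{-1}X^\top\epsilon)$ is $\kappa$-Lipschitz.

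\emph{Mean.} Let $\epsilon'$ be an independent copy of $\epsilon$, let $s$ be a vector of independent random signs, and let $G$ be standard Gaussian. Then
\[
\E F(\epsilon)\le\E F(\epsilon-\epsilon')\le2\,\E F(s)\le\sqrt{2\pi}\,\E F(G)\le2\kappa .
\]
The first and third steps are Jensen's inequality, the third applied to $G_t=s_t|G_t|$. The second uses convexity and the fact that the $\epsilon_t-\epsilon_t'$ are independent, symmetric and in $[-2,2]$. The last uses (F5), because $V^{-1}X^\top G$ has covariance at most $V^{-1}$.

\emph{Conclusion.} By (F3), $F(\epsilon)\le2\kappa+2\kappa\sqrt{2L}$ with probability at least $1-e^{-L}$. By \eqref{eq:ridge} and $L\ge10$, the error $\zeta^+$ of the next estimate then satisfies
\[
N_k(\zeta^+)\le\kappa\big(3+2\sqrt{2L}\big)\le10\sqrt L/\sigma=1/6 .
\]
If this holds for all $k$, then by \eqref{eq:gaps}, for all $k$ and $\pi$,
\[
\E_\pi|(\zeta^+)^\top\phi_k(z,w)|\le\tfrac16\big(\tfrac54\gap(\pi)+3\Delta_n\big)\le\tfrac14\gap(\pi)+\Delta_{2n}.
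\]
The last step uses $\Delta_n/2\le\Delta_{2n}$, which holds because $A$ is increasing. The total failure probability is at most $(4K+5)e^{-L}$.
\end{proof}

\begin{proposition}\label{pro:stage}
Number the periods from the start of the stage and let $D_t=\max_j\sum_{s\le t}g_j(y^s;U)$. With probability at least $1-7(K+1)Te^{-L}$, we have $|D_t-t\,v(U)|\le\Gamma$ for all $t\le T$.
\end{proposition}
\begin{proof}
The first $T$ periods meet only epochs of lengths $2^j\le T$, and there are at most $T$ of these. By induction using Proposition~\ref{pro:next}, the conclusion of Proposition~\ref{pro:dual} holds in all of them, outside an event of probability $5(K+1)Te^{-L}$. Let $\bar\pi$ be the average of the policies $\pi_s$ over the first $t$ periods of the stage. Convexity of $\gap$ gives
\[
0\le t\,\gap(\bar\pi)\le14\sum_{2^j\le T}A(2^j)=\tfrac{14}{15}\Gamma .
\]
We have $\E_sy^s=o(\pi_s)$. By the maximal Azuma--Hoeffding inequality, outside an event of probability $2(K+1)e^{-L}$,
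\[
\Big\|\sum_{s\le t}y^s-t\,o(\bar\pi)\Big\|_\infty\le S\sqrt{2TL}\le\tfrac1{15}\Gamma\qquad\text{for all }t\le T.
\]
Hence $D_t$ is within $\Gamma/15$ of $tQ(\bar\pi)=t\,v(U)+t\,\gap(\bar\pi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Each stage starts at a stopping time, with a level in $[-S,S]$ determined by the past. Until it ends, it coincides with a run in which Step 6 is disabled. There are at most $T$ stages. So with probability at least $1-7(K+1)T^2e^{-L}\ge1-\delta$, Proposition~\ref{pro:stage} holds throughout every stage. We work on this event.

A cumulative deficit grows by at most $2S\le\Gamma$ per period, so $D_t\le11\Gamma$ throughout each stage. If stage $i$ is ended by Step 6, then $10\Gamma\le D_{T_i}\le11\Gamma$, and therefore
\begin{equation}\label{eq:read}
9\Gamma/T_i\le v(U_i)\le12\Gamma/T_i .
\end{equation}
The upper bound also holds for $i=0$, by Proposition~\ref{pro:v} and the choice of $T_0$.

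\emph{Every level is at least $u^*$.} We have $u^*\le U_1<U_0$. Suppose that $u^*\le U_i<U_{i-1}$ and that stage $i$ is ended by Step 6. Since $v(U_i)>0\ge v(u^*)$, we have $u^*<U_i$. Convexity of $v$ and \eqref{eq:read} give
\[
0<\frac{9\Gamma/T_i}{U_i-u^*}\le\frac{v(U_i)-v(u^*)}{U_i-u^*}\le\frac{v(U_{i-1})-v(U_i)}{U_{i-1}-U_i}\le\frac{12\Gamma/T_{i-1}-9\Gamma/T_i}{U_{i-1}-U_i}.
\]
Thus $4T_i>3T_{i-1}$ and
\[
U_i-u^*\ge(U_{i-1}-U_i)\,\frac{3T_{i-1}}{4T_i-3T_{i-1}} .
\]
As $u^*\ge-S$, the secant formula is used, and $u^*\le U_{i+1}<U_i$.

\emph{There are few stages.} Let $\Phi_i=(U_i-U_{i+1})T_i^2$ and $x=T_i/T_{i-1}>3/4$. Then
\[
\frac{\Phi_i}{\Phi_{i-1}}=\frac{3x^2}{4x-3}\ge\frac94,
\]
because $(2x-3)^2\ge0$. We have $\Phi_0=ST_0^2\ge2S$ and $\Phi_i\le2ST^2$ for $i\ge1$. So if stage $i$ is ended by Step 6, then $(9/4)^i\le T^2$. The number of stages is therefore at most $1+2.5\log T\le1.25L$.

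Within each stage, every partial sum of every deficit is at most $11\Gamma$. Since $U_i\ge u^*$, the same is true of the partial sums of $u^*-y_0^s$. Summing over the stages gives the bound $13.75L\Gamma\le\Lambda$. The order of $\Lambda$ follows from \eqref{eq:par}. \qed

\subsection{Proofs of the Corollaries}

\emph{Corollary~\ref{cor:noise}.} Let $\nu_k'=\max\{\nu_k,(md)^{-1/2}\}$. The rescaled problem satisfies Assumption~\ref{ass:model} with $S=\sqrt{md}$, and has the same feasible policies. Theorem~\ref{thm:main} gives $\Lambda=\tO(\sqrt{md}(\sqrt T+\sqrt m(d+K)))$. In the original units, the bound for outcome $k$ is $\Lambda_k=\nu_k'\Lambda$. \qed

\emph{Corollary~\ref{cor:hard}.} A period costs at most $1$, so no budget is exceeded. Until it halts, the algorithm agrees with the one that never halts. If it halts after $\tau<T$ periods, then for some $k$ we have $Tb_k-1<\sum_{s\le\tau}y_k^s\le\tau b_k+\Lambda_k$. Hence $T-\tau\le H$. Apply Corollary~\ref{cor:noise} at time $\tau$ and use $u^*\le1$ and $\ell_k\le1$. \qed

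\emph{Corollary~\ref{cor:ad}.} Now $x_t=\phi(z^t,w^t)$ whichever index is drawn, and $y_k^t-a_k(z^t,w^t)$ is an unbiased observation of $x_t^\top\theta_k^*$ for every $k$. In the proofs above, replace $\zeta^\top\phi_k$ by $(\hat\theta_k-\theta_k^*)^\top\phi$. Equation \eqref{eq:ridge} holds for each regression. Proposition~\ref{pro:next} treats one index $k$ at a time and then takes a union bound. So no other change is needed.

For the second claim, mix any feasible policy with the null action, giving the latter weight $(\Lambda+1)/B$. The mixture satisfies the reduced bounds, so the reduced problem has value at least $(1-(\Lambda+1)/B)u^*$. Theorem~\ref{thm:main} gives the revenue bound. It also bounds each cumulative cost by $t(b_k-(\Lambda+1)/T)+\Lambda\le Tb_k-1$. \qed

\subsection{Proof of Proposition~\ref{pro:lower}}
All outcomes other than $k$ are identically zero and unconstrained.

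Part 1 is the standard hypercube argument. Split the $d$ coordinates into blocks of size $m_0$, and let the context be a uniformly random block. Let $\calZ=\{\pm1\}^{m_0}$ and $a_k=0$, and let $\phi_k(z,w)$ equal $z/\sqrt{m_0}$ on block $w$ and zero elsewhere. Let $\theta^*=\varepsilon s$, with $s$ uniform on $\{\pm1\}^d$ and $\varepsilon=\frac\nu4\sqrt{d/T}$. Since $T\ge d^2$, we have $\|\theta^*\|_2\le1$ and all means lie in $[-\nu/4,\nu/4]$. Let $y_k^t$ take the values $\pm\nu$.

For every $s$, the largest attainable mean is $\varepsilon\sqrt{m_0}$. If $k=0$, this equals $u^*$. Otherwise set $\ell_k=\varepsilon\sqrt{m_0}$ and $b_k=1$, which is feasible. Each coordinate of $z^t$ that disagrees with $s$ adds $2\varepsilon/\sqrt{m_0}$ to the expected shortfall.

Flipping $s_i$ changes the probability of $y_k^t=\nu$ by $\varepsilon/(\nu\sqrt{m_0})$ when the block of $i$ is drawn, and otherwise changes nothing. These probabilities lie in $[1/4,3/4]$. The Kullback--Leibler divergence between the two laws of the history is thus at most
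\[
T\cdot\frac{m_0}{d}\cdot\frac{16}{3}\cdot\frac{\varepsilon^2}{\nu^2m_0}=\frac13 .
\]
By Pinsker's inequality their total variation distance is below $1/2$. So, averaged over $s$, coordinate $i$ is wrong with probability at least $1/4$ whenever its block is drawn. The average expected shortfall is at least $T\cdot m_0\cdot\frac14\cdot2\varepsilon/\sqrt{m_0}=\nu\sqrt{m_0dT}/8$.

For part 2, take a single action whose outcome equals a uniformly random context in $\{\pm1\}$, with target $0$. The shortfall is a sum of $T$ independent signs. By Khintchine's inequality its expected absolute value is at least $\sqrt{T/2}$, and by symmetry its positive part has half that expectation. \qed

\subsection{Proof of Proposition~\ref{pro:point}}
There is no context. Let $\calZ=\{0,e_1,\dots,e_T\}$, $f(z)=\mathbf 1\{z\ne0\}$ and $c(z;\theta)=\frac12-\theta^\top z$ for $\theta\in[0,\frac12]^T$. Let $\ell=\frac12$ and $b=1$. Put $\varepsilon=4W/T\le\frac12$, and let the learning process always report $\bar\theta=(\varepsilon,\dots,\varepsilon)$.

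First let $\theta^*=\bar\theta$. Then $E=0$, the action $0$ is feasible, and the shortfall is $\varepsilon$ times the number of nonzero actions. Suppose that its expectation is at most $W$. Then the expected number of nonzero actions is at most $T/4$. Hence there is an $i$ such that $e_i$ is ever played with probability at most $1/4$.

Now let $\theta^*=\bar\theta-\varepsilon e_i$. Then $E=4W$, and always playing $e_i$ is feasible and earns $T$. The two runs can be coupled so that they agree until $e_i$ is played. The expected revenue is therefore at most $T/4+T/4$, and the expected regret is at least $T/2$. \qed

\end{document}
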